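\documentclass[journal,a4paper,onecolumn,11pt]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ent}{H}
\DeclareMathOperator{\Rel}{D}
\DeclareMathOperator{\Mut}{I}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Wb}{\overline{W}}

\begin{document}

\title{Revealing the Permutation One Entry at a Time:\\
A Short Proof of the Semi-Global Capacity Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Hayashi determined the classical capacity of a finite-dimensional quantum channel when every use is assisted
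by one copy of a pure bipartite state, and the sender may only process her shares separately and permute them. We give
a short proof of their formula for every error tolerance below one, tolerance zero meaning vanishing error. The direct
part reveals a random permutation one entry at a time and, at each step, discards everything except one channel output
and one share of the receiver. Besides the Holevo--Schumacher--Westmoreland theorem, it needs only the monotonicity of
the relative entropy and of the logarithm. It uses no types, random phases, representation theory or dimension
counting. The exponential strong converse follows from operator monotonicity, Jensen's inequality and Taylor's
theorem. Purity is never used, so the proof also covers Wang's recent extension of the formula to mixed states.
\end{abstract}

\section{Introduction}\label{sec:introduction}

\IEEEPARstart{H}{ow} much classical information a quantum channel carries depends on what the two parties share
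beforehand. When they share nothing, the Holevo--Schumacher--Westmoreland (HSW) theorem~\cite{Holevo,SW97} expresses
the capacity through the Holevo information. Entanglement can raise the rate, as dense coding shows~\cite{BW92}. With
an unlimited supply of it, the capacity is the mutual information of the channel~\cite{BSST}.

Between these extremes lie the models with limited assistance. Shor~\cite{Shor} found the trade-off between
communication and entanglement, using codes that permute the sender's shares. Zhuang, Zhu and Shor~\cite{ZZS} studied
noisy assistance with separable encoding. Wang and Hayashi~\cite{WH} fixed a state $\rho$, supplied one copy of it per
channel use, and allowed \emph{semi-global} encodings, which consist of local operations and a permutation. Their main
theorem identifies the capacity with a single-letter quantity $\Mut_\rho(\cN)$ when $\rho$ is pure, for every error
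tolerance below one. Wang~\cite{Wang26} recently proved the same formula, with an exponential strong converse, for all
finite-dimensional states. Both works rely on a bound for the correlation that survives when a whole block of shares
is shuffled.

This paper gives a proof, valid for all finite-dimensional states and channels, in which the only states ever computed
belong to a single pair of systems. The idea is as follows. Alice permutes her shares at random, and we tell Bob where
they went, one at a time. Suppose that $k$ shares remain unlocated. A given unassigned output is then the partner of a
given unlocated share with probability $1/k$, so for large $k$ this pair is almost in a product state. Once Bob is told
that the two are partners, and which local operation was used, the pair is in the correlated state that Alice
prepared. On average the announcement is therefore worth at least the relative entropy between these two states, which
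tends to $\Mut_\rho(\cN)$ for an optimal choice of local operations. Adding up the announcements proves achievability.

The capacity formula is not new, and the individual tools have precedents. Comparing a pair with its $1/k$ mixture is
the step by which Anshu, Devabathini and Jain prove the convex-split lemma~\cite{ADJ}, and encoding a message in the
choice of a share is position-based coding~\cite{AJW}. Singh and Wilde~\cite{SinghWilde} apply convex splitting pair by
pair to permuted systems, for two-way assisted capacities. Revealing a permutation entry by entry is familiar from
Radhakrishnan's proof of Bregman's theorem~\cite{Rad}. Our converse adapts the argument of Ogawa and
Nagaoka~\cite{ON}. The contribution is the short proof that these ideas give together. No result of~\cite{WH}
or~\cite{Wang26} is used in it.

\paragraph*{Notation}
All Hilbert spaces are finite dimensional, $d_B$ is the dimension of $B$, and subscripts on states denote marginals.
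Logarithms are natural, so rates are in nats. We write $\Ent(\alpha)=-\tr\alpha\log\alpha$ and
$\Rel(\alpha\|\beta)=\tr\alpha(\log\alpha-\log\beta)$, the latter being $+\infty$ unless the support of $\beta$
contains that of $\alpha$. A \emph{random state} $\omega$ takes finitely many values, and its Holevo information is
$\chi(\omega):=\Ent(\Ex\omega)-\Ex\Ent(\omega)$. We use three standard facts.
\begin{enumerate}
\item[(F1)] The relative entropy of two states is nonnegative and does not increase under a partial
trace~\cite{Lindblad}.
\item[(F2)] The functions $\log t$ and $t^a$, $0<a\le1$, are operator monotone~\cite[Chapter V]{Bhatia}. In particular,
states $\alpha,\beta,\gamma$ with $\beta\le\lambda\gamma$ satisfy
$\Rel(\alpha\|\beta)\ge\Rel(\alpha\|\gamma)-\log\lambda$.
\item[(F3)] (HSW~\cite{Holevo,SW97}.) Let $\omega$ be a random state and $R'<\chi(\omega)$. For each $L$ there are at
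least $e^{LR'}$ codewords, each a tensor product of $L$ values of $\omega$, and a measurement that identifies them with
average error tending to zero as $L\to\infty$.
\end{enumerate}

\paragraph*{Outline}
Section~\ref{sec:information} defines $\Mut_\rho(\cN)$, and Section~\ref{sec:task} describes the communication task.
Section~\ref{sec:capacity} proves the capacity formula and compares the proof with the earlier ones.
Section~\ref{sec:example} works out an example and Section~\ref{sec:conclusion} concludes.

\section{Information of a quantum channel}\label{sec:information}

Fix a channel $\cN_{A\to B}$ and a state $\rho_{E_AE_B}$, with $E_A$ held by Alice and $E_B$ by Bob. We abbreviate
$E_B$ to $E$. All of Bob's shares lie in the support of $\rho_E$, so we restrict $E$ to that support and assume
$\rho_E>0$. The states of $BE$ that Alice can produce with one copy and one channel use form the set
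\begin{equation}
  \cW:=\bigl\{(\cN\circ\cE\ox\mathrm{id}_E)(\rho)\;:\;\cE_{E_A\to A}\text{ a channel}\bigr\}.
\end{equation}
Every $W\in\cW$ has marginal $W_E=\rho_E$. An \emph{ensemble} $P=\{p_x,W^x\}$ is a finite family in $\cW$ with
positive probabilities. Its mean is $\Wb:=\sum_xp_xW^x$.

\begin{definition}[Assisted mutual information~\cite{WH}]
Let $\Mut(P)$ be the mutual information $\Mut(XE{:}B)$ of the state $\sum_xp_x|x\rangle\langle x|_X\ox W^x$, that is,
\begin{equation}\label{eq:IP}
  \Mut(P):=\Ent(\Wb_B)+\Ent(\rho_E)-\sum_xp_x\Ent(W^x).
\end{equation}
The $\rho$-assisted mutual information of $\cN$ is $\Mut_\rho(\cN):=\sup_P\Mut(P)$.
\end{definition}

The supremum is finite and is written as a maximum in~\cite{WH}. We do not need it to be attained. Expanding the
logarithm of a tensor product shows that, for every state $\sigma_B$ whose support contains that of $\Wb_B$,
\begin{equation}\label{eq:identity}
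  \sum_xp_x\Rel(W^x\|\sigma_B\ox\rho_E)=\Mut(P)+\Rel(\Wb_B\|\sigma_B).
\end{equation}
The converse will use one product state that is close to all of $\cW$. Its existence is shown in the Appendix by a
perturbation argument in the manner of~\cite{SW01}.

\begin{proposition}\label{prop:center}
For every $r>\Mut_\rho(\cN)$ there is a state $\sigma_B>0$ such that $\Rel(W\|\sigma_B\ox\rho_E)\le r$ for all
$W\in\cW$.
\end{proposition}

\section{Classical communication using semi-global operations}\label{sec:task}

\paragraph*{Semi-global operations}
Alice and Bob share $\rho^{\ox n}$. In a semi-global operation, Alice applies a channel $\cE^i_{E_A\to A}$ to her
$i$th share and sends the result through the $\pi(i)$th use of $\cN$, where $\pi$ is a permutation of
$\{1,\dots,n\}$. The states of $B^nE^n$ that Bob can receive are thus exactly
\begin{equation}\label{eq:signal}
  \bigotimes_{i=1}^n W^i_{B_{\pi(i)}E_i},\qquad W^1,\dots,W^n\in\cW .
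\end{equation}

\paragraph*{Codes}
A semi-global code of blocklength $n$ assigns a state $\omega^m$ of the form~\eqref{eq:signal} to each message
$m\in\{1,\dots,M\}$, and specifies a POVM $\{\Lambda_m\}$ on $B^nE^n$. Its rate is $\frac1n\log M$, its success
probability is $p_{\mathrm s}:=\frac1M\sum_m\tr\Lambda_m\omega^m$, and its error is $1-p_{\mathrm s}$.

\begin{definition}[Semi-global capacity]
For $\varepsilon\in[0,1)$, the capacity $C^{\pi,\varepsilon}_\rho(\cN)$ is the supremum of the lower limits of the
rates over all sequences of semi-global codes, one for each blocklength, whose errors have upper limit at most
$\varepsilon$.
\end{definition}

\begin{remark}
For $\varepsilon>0$ one may instead ask for error at most $\varepsilon$ at all large blocklengths.
Lemmas~\ref{lem:converse} and~\ref{lem:direct} below give the same capacity under either convention. The case
$\varepsilon=0$ means vanishing error, as it does in the proof of~\cite[Proposition 13]{WH}. With exactly zero error
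the formula would already fail for an unassisted binary symmetric channel.
\end{remark}

\paragraph*{From Holevo information to codes}
As in~\cite{WH}, it is enough to exhibit one good random state.

\begin{proposition}\label{prop:blocks}
Let $\omega$ be a random state with values of the form~\eqref{eq:signal} for some fixed $n$, and let
$R<\chi(\omega)/n$. Then there are semi-global codes of rate at least $R$, for all large blocklengths $N$, whose error
tends to zero.
\end{proposition}
\begin{IEEEproof}
Apply (F3) with $nR<R'<\chi(\omega)$ and $L=\lfloor N/n\rfloor$. Alice applies a fixed channel to the leftover shares,
and Bob ignores them. A tensor product of states of the form~\eqref{eq:signal} again has that form, and $LR'\ge NR$ for
large $N$.
\end{IEEEproof}

\section{The capacity formula}\label{sec:capacity}

The following statements hold for every finite-dimensional channel $\cN$ and state $\rho$.

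\begin{lemma}[Strong converse]\label{lem:converse}
For every $R>\Mut_\rho(\cN)$ there is $\kappa>0$ such that every semi-global code of blocklength $n$ and rate at least
$R$ has $p_{\mathrm s}\le e^{-n\kappa}$.
\end{lemma}

\begin{lemma}[Achievability]\label{lem:direct}
For every $R<\Mut_\rho(\cN)$ there are semi-global codes of rate at least $R$, for all large blocklengths, whose error
tends to zero.
\end{lemma}

The two lemmas immediately give the formula. For pure $\rho$ it is~\cite[Theorem 18]{WH}, and for general $\rho$ it is
part of~\cite[Theorem 1]{Wang26}.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in[0,1)$, we have $C^{\pi,\varepsilon}_\rho(\cN)=\Mut_\rho(\cN)$.
\end{theorem}

\subsection{Achievability}\label{sec:achievability}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:direct}]
Choose an ensemble $P=\{p_x,W^x\}$ with $\Mut(P)>R$, and put $\theta:=\Wb_B\ox\rho_E$. Draw $X_1,\dots,X_n$
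independently from $p$, draw an independent uniform permutation $\pi$, and let
\begin{equation}
  \omega:=\bigotimes_{i=1}^nW^{X_i}_{B_{\pi(i)}E_i}.
\end{equation}
Call $Z_i:=(X_i,\pi(i))$ the label of share $i$. Let
\begin{equation}
  \omega_k:=\Ex\,[\,\omega\mid Z_{k+1},\dots,Z_n\,]
\end{equation}
be Bob's state when the first $k$ labels are hidden, so that $\omega_0=\omega$ and $\omega_n=\Ex\omega$. Since
$\omega_k$ is the conditional mean of $\omega_{k-1}$ given $Z_{k+1},\dots,Z_n$, we have
$\Ex\Rel(\omega_{k-1}\|\omega_k)=\Ex\Ent(\omega_k)-\Ex\Ent(\omega_{k-1})$. These differences telescope:
\begin{equation}\label{eq:telescope}
  \chi(\omega)=\sum_{k=1}^n\Ex\Rel(\omega_{k-1}\|\omega_k).
\end{equation}

Fix values of $Z_k=(x,j)$ and $Z_{k+1},\dots,Z_n$. They determine both $\omega_{k-1}$ and $\omega_k$. Now discard all
systems except the pair $B_jE_k$.
\begin{itemize}
\item The state $\omega_{k-1}$ reduces to $W^x$.
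\item The state $\omega_k$ is an average over the first $k$ labels, in which the output $B_j$ is equally likely to come
from any of the shares $1,\dots,k$. If it comes from share $k$, the mean state of the pair is $\Wb$. Otherwise $B_j$
and $E_k$ lie in different tensor factors, and the mean state is $\theta$. So $\omega_k$ reduces to
$\frac1k\Wb+(1-\frac1k)\theta$.
\end{itemize}
By (F1) and~\eqref{eq:telescope},
\begin{equation}\label{eq:key}
  \chi(\omega)\ge\sum_{k=1}^n\sum_xp_x\Rel\Bigl(W^x\Big\|\tfrac1k\Wb+\bigl(1-\tfrac1k\bigr)\theta\Bigr).
\end{equation}

A bipartite state is supported within the support of the product of its marginals, so $\Wb\le c\,\theta$ for some
finite $c$. The second argument in~\eqref{eq:key} is then at most $(1+c/k)\theta$. By (F2), and
by~\eqref{eq:identity} with $\sigma_B=\Wb_B$, the $k$th term is at least $\Mut(P)-c/k$. Hence
\begin{equation}\label{eq:loss}
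  \chi(\omega)\ge n\Mut(P)-c\,(1+\log n).
\end{equation}
For large $n$ this exceeds $nR$, and Proposition~\ref{prop:blocks} applies.
\end{IEEEproof}

\subsection{Strong converse}\label{sec:converse}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:converse}]
Choose $r$ with $\Mut_\rho(\cN)<r<R$, take $\sigma_B$ from Proposition~\ref{prop:center}, and put
$\tau:=\sigma_B\ox\rho_E>0$.

\emph{One copy.} Let $W\in\cW$ have eigenpairs $(w_j,u_j)$, and let $\tau$ have eigenpairs $(t_l,v_l)$. For
$0\le s\le1$ put
\begin{equation}
  f(s):=\tr W^{1+s}\tau^{-s}=\sum_{j:\,w_j>0}\ \sum_l|\langle u_j|v_l\rangle|^2\,w_j\,(w_j/t_l)^s .
\end{equation}
Then $f(0)=1$ and $f'(0)=\Rel(W\|\tau)\le r$. The function $w(w/t)^s\log^2(w/t)$ is bounded for $0<w\le1$,
$\min_lt_l\le t\le1$ and $0\le s\le1$. So $f''\le2K$ for a constant $K$ that depends only on $\tau$, and Taylor's
theorem gives
\begin{equation}\label{eq:moment}
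  \tr W^{1+s}\tau^{-s}\le1+sr+Ks^2\le e^{s(r+Ks)}\qquad\text{for all }W\in\cW .
\end{equation}
Fix $s\in(0,1]$ with $r+Ks<R$.

\emph{A code.} Given a code with $M\ge e^{nR}$, put $T:=\tau^{\ox n}$ and $S:=\sum_m(\omega^m)^{1+s}$. Permuting the
systems $B_1,\dots,B_n$ leaves $T$ unchanged. By~\eqref{eq:signal}, each $\tr(\omega^m)^{1+s}T^{-s}$ is therefore a
product of $n$ factors of the form~\eqref{eq:moment}, and
\begin{equation}\label{eq:ST}
  \tr S\,T^{-s}\le M e^{ns(r+Ks)}.
\end{equation}
By (F2), $\omega^m\le S^{1/(1+s)}$ for every $m$, so $Mp_{\mathrm s}\le\tr S^{1/(1+s)}$. Let $(\lambda_a,y_a)$ and
$(\mu_b,z_b)$ be the eigenpairs of $S$ and $T$. The weights $q_{ab}:=|\langle y_a|z_b\rangle|^2\mu_b$ sum to one, so
Jensen's inequality yields
\begin{equation}\label{eq:jensen}
  (Mp_{\mathrm s})^{1+s}\le\Bigl(\sum_{a,b}q_{ab}\frac{\lambda_a^{1/(1+s)}}{\mu_b}\Bigr)^{1+s}
  \le\sum_{a,b}q_{ab}\frac{\lambda_a}{\mu_b^{1+s}}=\tr S\,T^{-s}.
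\end{equation}
Combining~\eqref{eq:ST} and~\eqref{eq:jensen} gives $p_{\mathrm s}^{1+s}\le e^{-ns(R-r-Ks)}$. Take
$\kappa=s(R-r-Ks)/(1+s)$.
\end{IEEEproof}

\subsection{Comparison with previous results}\label{sec:comparison}

The direct part in~\cite{WH} first dephases the shares by random phases in the Schmidt basis. Purity is needed there to
transfer these phases to Bob's side. It then bounds the correlation of the shuffled state by counting types of Schmidt
labels. A second use of types sorts the positions by their local operation, with a separate permutation for each class.
None of these steps appears in Section~\ref{sec:achievability}. The converse in~\cite{WH} uses Sion's minimax theorem,
data processing for the sandwiched R\'enyi divergence, and an exchange of a limit with a maximum over encodings.
Section~\ref{sec:converse} keeps its central observation, that the reference state is permutation invariant, and
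replaces these three tools by Proposition~\ref{prop:center}, \eqref{eq:jensen} and~\eqref{eq:moment}, respectively.

The proof in~\cite{Wang26} treats the information in the local operations separately from that in the permutation. It
rests on a logarithmic bound for the mutual information between $B^n$ and $E^n$ in the state averaged over all
permutations. (We compare with the method as described in the introduction of that paper, and make no claim about the
details of its Section~3.) Here a single label $Z_k$ carries both kinds of information, and no lemma about the averaged
$n$-copy state is needed. A logarithmic bound comes out as a consequence instead. The marginals of $\Ex\omega$ are
$\Wb_B^{\ox n}$ and $\rho_E^{\ox n}$, so~\eqref{eq:IP} and~\eqref{eq:loss} give
\begin{equation}
  \Mut(B^n{:}E^n)_{\Ex\omega}=n\Mut(P)-\chi(\omega)\le c\,(1+\log n).
\end{equation}

\section{Example}\label{sec:example}

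Let $\cN$ be the identity on a $d$-dimensional system, let $\rho=\Phi$ be maximally entangled of rank $d$, and let
Alice do nothing but permute. Then $\Wb=\Phi$ and $\theta=\one/d^2$, so the $k$th term of~\eqref{eq:key} equals
$\log\frac{kd^2}{k+d^2-1}$. Summing,
\begin{equation}
  \chi(\omega)\ge2n\log d-\log\binom{n+d^2-1}{n}.
\end{equation}
Permutations alone thus reach the dense coding rate $2\log d$, in agreement with~\cite[Theorem 2]{Wang26}. The binomial
coefficient is the dimension of the space of permutation-invariant operators on $n$ qudits, although the derivation
never refers to that space.

\section{Conclusion}\label{sec:conclusion}

In finite dimensions, both halves of the semi-global capacity formula reduce to a calculation on one output and one
share. For the direct part, the reduction is a telescoping sum followed by a partial trace. For the converse, it is the
permutation invariance of a product state. Since our codes come from applying the HSW theorem to blocks of fixed
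length, the argument does not determine the optimal error exponent or the second-order rate.

\appendix[Proof of Proposition~\ref{prop:center}]

\begin{IEEEproof}
Write $I:=\Mut_\rho(\cN)$. Choose $\delta\in(0,1)$ with $I+\delta+\log(1+\delta d_B)\le r$, and an ensemble $P$ with
$\Mut(P)\ge I-\delta^2$. Set
\begin{equation}
  \sigma_B:=\frac{\Wb_B+\delta\one}{1+\delta d_B}>0 .
\end{equation}
Given $W\in\cW$, let $P'$ be the ensemble that follows $P$ with probability $1-\delta$ and equals $W$ otherwise. Its
mean has $B$-marginal $\sigma'_B=(1-\delta)\Wb_B+\delta W_B$. Applying~\eqref{eq:identity} with $\sigma'_B$, first to
$P'$ and then to $P$, gives
\begin{align}
  I\ge\Mut(P')&=(1-\delta)\bigl[\Mut(P)+\Rel(\Wb_B\|\sigma'_B)\bigr]+\delta\Rel(W\|\sigma'_B\ox\rho_E)\nonumber\\
  &\ge(1-\delta)I-\delta^2+\delta\Rel(W\|\sigma'_B\ox\rho_E).
\end{align}
Thus $\Rel(W\|\sigma'_B\ox\rho_E)\le I+\delta$. Since $\sigma'_B\le(1+\delta d_B)\sigma_B$, (F2) gives
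$\Rel(W\|\sigma_B\ox\rho_E)\le r$.
\end{IEEEproof}

\end{document}
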